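\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\PDC}{\mathsf{PDC}}
\newcommand{\PTC}{\mathsf{PTC}}
\newcommand{\ATC}{\mathsf{ATC}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tU}{\tilde U}
\newcommand{\tS}{\tilde S}
\newcommand{\hW}{\hat W}

\begin{document}
\title{Data-Efficient Quickest Outlying Sequence Detection with a Fixed Budget of Post-Change Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
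A fixed network of $L\ge2$ independent sensors reports to a fusion center without feedback, and an unknown subset of the sensors undergoes a change between known distributions. The data-efficient algorithms of Banerjee and Veeravalli limit sampling and transmission before the change, but send order $A=|\log\alpha|$ messages after it, where $\alpha$ is the false alarm rate. Here each sensor is allowed, on average, a fixed number $k$ of unquantized messages between the change and the alarm. The smallest excess delay over an oracle, for the worst affected subset, is found as $\alpha\to0$, assuming that the log likelihood ratios have finite moments of all orders. The answer is a staircase in $k$. Let $N$ be the largest number of distinct values taken by the total Kullback--Leibler divergence of the subsets containing a given sensor. For $1<k<N$ the excess delay is of order $\sqrt A$. For $1+j(N-1)<k<1+(j+1)(N-1)$ with $j\ge1$, it is asymptotic to an explicit constant times $(A\log^{(j)}A)^{1/4}$, where $\log^{(j)}$ is the $j$-fold logarithm. The lower bounds hold for every policy. They are matched by an algorithm that also meets any fixed positive constraints on pre-change sampling and transmission. The threshold $N$ equals $L$ for identical sensors and $2^{L-1}$ for generic ones.
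\end{abstract}

\section{Introduction}
A battery-powered network that watches a bridge or a habitat has to save energy while nothing is happening. It also has reason to be sparing once an event begins, since the affected sensors then all want the channel at once. This paper asks how quickly a change can be detected when each sensor sends only a few messages between the change and the alarm.

We use the minimax formulations of quickest change detection due to Lorden \cite{lorden71} and Pollak \cite{pollak85}, in a decentralized network \cite{veer01} where the affected subset $\kappa$ is unknown. Let $\alpha$ be the false alarm rate, $A=|\log\alpha|$, and $I_\kappa$ the total Kullback--Leibler (K-L) divergence of the affected sensors. An oracle that knows $\kappa$ and sees all the data has optimal delay $A/I_\kappa+O(1)$. Mei \cite{mei10} showed that summing the local CuSum statistics matches the oracle to first order for every $\kappa$. Fellouris and Sokolov \cite{fs16} showed that centralized rules can match it up to a constant.

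Banerjee and Veeravalli \cite{bv14} added constraints on the fractions of time in which each sensor samples and transmits before the change. Their DE-Censor-Sum algorithm meets these constraints and is still first-order optimal for every $\kappa$. Transmissions after the change are not charged in their formulation. With a fixed censoring threshold an affected sensor transmits in almost every slot until the alarm, and so sends order $A$ messages.

Several schemes send less. One-shot schemes \cite{hzp09} use one message per sensor, but are designed for a single affected sensor. When all sensors are known to be affected, the one-bit rule of Mei \cite{mei05} exceeds the optimal delay by $O(\sqrt A)$. In the same setting, Fellouris and Moustakides \cite{fm12} transmit whenever the local log likelihood ratio has moved by $\Delta$. This takes order $A/\Delta$ messages, and their bound on the loss is of order $\Delta$, apart from a quantization term. Level-triggered messages are used for testing with an unknown subset in \cite{ft13}. These works analyze particular schemes, and do not identify the best delay for a given number of messages.

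In this paper we add to the formulation of \cite{bv14} a budget of $k$ expected post-change messages per sensor. The network and $k$ are fixed, there is no feedback, and the log likelihood ratios have finite moments. Let
\[
N=\max_\ell\,\#\{I_\kappa:\ \ell\in\kappa\},\qquad k_j=1+j(N-1).
\]
We show that, as $\alpha\to0$, the smallest excess delay over the oracle, for the worst $\kappa$, is
\[
\Theta(\sqrt A)\ \text{ if }1<k<N,
\qquad
(\Lambda(k)+o(1))\,(A\log^{(j)}A)^{1/4}\ \text{ if }k_j<k<k_{j+1},\ j\ge1 .
\]
The constant $\Lambda(k)$ is the value of an explicit finite-dimensional convex program. Thus the uniform first-order optimality in \cite{bv14} needs only slightly more than one message per sensor. Passing $N$ messages reduces the excess to roughly its square root, and every further $N-1$ messages add one more logarithm. We do not treat $k\le1$ or the jump points $k=k_j$.

The reason is as follows. A good policy must locate the time at which the total log likelihood ratio reaches $A$. This happens near $A/I_\kappa$ slots after the change. A sensor does not know $\kappa$, so it must report near each of the possible times. When other sensors are affected too, it can predict the crossing only to within order $\sqrt A$. It must then balance reporting too late against reporting a value that will be stale, and repeating this balance produces the iterated logarithms.

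We borrow several ideas. The sampling rule is the DE-CuSum rule of \cite{bv13}, the fusion rule is the sum of \cite{mei10}, and our change of measure follows Lai \cite{lai98}. Staying silent when a likelihood ratio falls in an interval goes back to \cite{rago96}. Staying silent while a statistic follows a shared prediction is standard in distributed monitoring \cite{cg05}. The square-root cost of stale data in estimating a first-passage time appears in \cite{bt12}. Aiming short of a boundary by order $\sqrt{A\log A}$ is familiar from multistage testing \cite{lorden83,bartroff07}, where, unlike here, each stage is planned from all earlier data.

\section{The Sensor Network Model and the DE-CuSum Algorithm}
\label{sec:model}
We recall the model of \cite{bv14}. There are $L\ge2$ sensors. The observation $X_{n,\ell}$ of sensor $\ell$ in slot $n$ has density $f_{1,\ell}$ if $n\ge\gamma$ and $\ell\in\kappa$, and density $f_{0,\ell}$ otherwise. All observations are independent. The change point $\gamma$ and the nonempty set $\kappa$ are unknown. We write $\Prob_\gamma^\kappa$ for this law and $\Prob_\infty$ for the law with no change.

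The densities $f_{0,\ell}$ and $f_{1,\ell}$ are known, distinct and mutually absolutely continuous. Put $\xi_{n,\ell}=\log[f_{1,\ell}(X_{n,\ell})/f_{0,\ell}(X_{n,\ell})]$. \emph{We assume throughout that $\xi_{n,\ell}$ is integrable under $f_{0,\ell}$ and has finite moments of all orders under $f_{1,\ell}$.} Its mean and variance under $f_{1,\ell}$ are $I_\ell>0$ and $v_\ell>0$, and $I_\kappa$, $v_\kappa$ denote their sums over $\kappa$. Constants $C$, and those implied by $O(\cdot)$, may depend on the model and on fixed design parameters, but not on $\alpha$ or $\gamma$.

Under a policy $\Pi$, each sensor decides from its own past whether to take the next observation. From its own observations it also decides whether to send a message, whose content is unrestricted. The fusion center raises the alarm at a stopping time $\tau$ of the message sequence, in which it also sees the empty slots. A random seed independent of the data is allowed. Since there is no feedback, the actions of the sensors are defined in all slots, including those after $\tau$.

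Let $\cF_n$ be generated by the seed and by all observations, taken or not, up to slot $n$. The false alarm rate is $\FAR=1/\Expect_\infty[\tau]$, and the two delays are
\[
\WADD_\kappa=\sup_\gamma\operatorname*{ess\,sup}\Expect_\gamma^\kappa[(\tau-\gamma)^+\mid\cF_{\gamma-1}],
\qquad
\CADD_\kappa=\sup_\gamma\Expect_\gamma^\kappa[\tau-\gamma\mid\tau\ge\gamma].
\]
Note that $\CADD_\kappa\le\WADD_\kappa$. The pre-change duty cycle $\PDC_\ell$ is the upper limit, as $n\to\infty$, of the expected fraction under $\Prob_\infty$ of the first $n$ slots in which sensor $\ell$ samples. The pre-change transmission cost $\PTC_\ell$ is the same quantity for the slots in which it transmits.

The DE-CuSum statistic \cite{bv13} has parameters $\mu_\ell,h_\ell\in(0,\infty)$. It starts at $W_{0,\ell}=0$ and evolves as
\[
W_{n,\ell}=\begin{cases}
\max\{W_{n-1,\ell}+\xi_{n,\ell},\,-h_\ell\}&\text{if }W_{n-1,\ell}\ge0\quad\text{(observation taken)},\\
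\min\{W_{n-1,\ell}+\mu_\ell,\,0\}&\text{if }W_{n-1,\ell}<0\quad\text{(observation skipped)}.
\end{cases}
\]
We need two facts about it, both from \cite[Theorem II.1]{bv14}. First, for every $\beta_\ell>0$ the parameters can be chosen, independently of $\alpha$, so that $\PDC_\ell\le\beta_\ell$. Second, $W_{n,\ell}$ is dominated by the CuSum recursion $C_n=(C_{n-1}+\xi_{n,\ell})^+$. By induction, this holds from any slot $s$ in which $C_s\ge W_{s,\ell}^+$. When $C_0=0$, time reversal and the maximal inequality for likelihood ratios give
\begin{equation}\label{eq:cusum}
\Prob_\infty(C_n\ge x)\le e^{-x}.
\end{equation}

\section{Problem Formulation with a Constraint on Post-Change Transmissions}
We define the After-change Transmission Cost of sensor $\ell$ as
\[
\ATC_\ell=\max_\kappa\,\sup_\gamma\,\Expect_\gamma^\kappa\big[\text{number of messages from $\ell$ in slots }\gamma,\dots,\tau\ \big|\ \tau\ge\gamma\big].
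\]

\begin{problem}\label{prob:main}
Given $\alpha$, $k$ and $\beta_\ell,\sigma_\ell\in(0,1]$,
\begin{align*}
\underset{\Pi}{\text{minimize}}\quad&\max_\kappa\ \big[\WADD_\kappa(\Pi)-A/I_\kappa\big],\\
\text{subject to}\quad&\FAR(\Pi)\le\alpha,\\
\text{and}\quad&\PDC_\ell(\Pi)\le\beta_\ell,\quad\PTC_\ell(\Pi)\le\sigma_\ell,\quad\ATC_\ell(\Pi)\le k\quad\text{for all }\ell.
\end{align*}
\end{problem}
We call the optimal value $\cE_W$. With $\CADD_\kappa$ in place of $\WADD_\kappa$ we call it $\cE_C$. The benchmark $A/I_\kappa$ is within $O(1)$ of the optimal $\WADD$ of the oracle \cite[Section 2.2]{fs16}.

To state the solution, put $\log^{(0)}A=A$, $\log^{(i+1)}A=\log\log^{(i)}A$ and
\[
\lambda_i=\sqrt{A\log^{(i)}A},\qquad\text{so that}\qquad A=\lambda_0\gg\lambda_1\gg\lambda_2\gg\cdots\gg\sqrt A .
\]
Let $R_\ell=\{I_\kappa:\ell\in\kappa,\ |\kappa|\ge2\}$. We call its elements \emph{rates}. They all exceed $I_\ell$, so $N=1+\max_\ell|R_\ell|$. For $r\in R_\ell$ define
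\begin{equation}\label{eq:rho}
\rho_{\ell,r}=\max_{\kappa\ni\ell:\ I_\kappa=r}\sqrt{\frac{v_\kappa-v_\ell}{2r}},
\qquad
c_{\ell,r}=\sqrt{\frac{v_\ell\,\rho_{\ell,r}}{r}} .
\end{equation}
With $\varphi$ and $\Phi$ the standard normal density and distribution function, let
\begin{equation}\label{eq:psi}
\psi(p)=\inf\Big\{\int_a^{a'}(z-a)\varphi(z)\,dz:\ \Phi(a')-\Phi(a)=1-p\Big\},\qquad0<p<1,
\end{equation}
and $\psi(0)=\infty$, $\psi(1)=0$. This is the mean amount by which a normal variable is underestimated if it is reported with probability $p$ and is otherwise replaced by the lower end of the no-report interval.

For an array $p=(p_{\ell,r})$ with entries in $[0,1]$, put
\[
F_\kappa(p)=\frac1{I_\kappa}\sum_{\ell\in\kappa}c_{\ell,I_\kappa}\,\psi(p_{\ell,I_\kappa})\quad\text{if }|\kappa|\ge2,
\]
and $F_\kappa(p)=0$ if $|\kappa|=1$. For $k_j<k<k_{j+1}$ with $j\ge1$, define
\begin{equation}\label{eq:Lambda}
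\Lambda(k)=\min\Big\{\max_\kappa F_\kappa(p):\ \ 1+\sum_{r\in R_\ell}(j+p_{\ell,r})\le k\ \text{ for all }\ell\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix a model as in Section~\ref{sec:model}, the constraints $\beta_\ell,\sigma_\ell>0$, and $k$. Let $\cE$ be either $\cE_W$ or $\cE_C$, and let $\alpha\to0$.
\begin{enumerate}
\item If $1<k<N$, then $\cE=\Theta(\sqrt A)$.
\item If $k_j<k<k_{j+1}$ for an integer $j\ge1$, then $0<\Lambda(k)<\infty$ and
\[
\cE\sim\Lambda(k)\,\big(A\log^{(j)}A\big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. They are connected by the following dual form of $\psi$.

\begin{lemma}\label{lem:psi}
Let $H(d)=\max_a\int_a^{a+d}(a+d-z)\varphi(z)\,dz$. Then $\psi(p)=\sup_{d>0}[d(1-p)-H(d)]$ for all $p\in[0,1]$. For $0<p<1$ the infimum in \eqref{eq:psi} is attained by a bounded interval.
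\end{lemma}
\begin{IEEEproof}
Every interval satisfies $\int_a^{a'}(z-a-d)\varphi(z)\,dz\ge-H(d)$. Equality holds for $[a(d),a(d)+d]$, where $a(d)$ attains $H(d)$. For $0<p<1$ it therefore suffices to find $d$ for which this interval has mass $1-p$.

The derivative in $a$ of the integral defining $H$ is $\varphi(a)\big[\int_0^de^{-at-t^2/2}dt-d\big]$. The bracket decreases strictly from $\infty$ to $-d$, so $a(d)$ is unique and continuous in $d$. The mass of $[a(d),a(d)+d]$ tends to $0$ as $d\to0$. It is at least $H(d)/d$, which tends to $1$ as $d\to\infty$ (take $a=-\sqrt d$). So every mass in $(0,1)$ occurs.

For $p=1$ the supremum is $0$. For $p=0$, separating $a\ge-K$ from $a<-K$ gives $d-H(d)\ge\min\{d\,\Phi(-K),\,K/2,\,d/2\}$ for every $K>0$, so the supremum is infinite.
\end{IEEEproof}

Hence $\psi$ is convex and lower semicontinuous, it is finite and continuous on $(0,1]$, and it is positive on $[0,1)$. The minimum in \eqref{eq:Lambda} is therefore attained. It is finite because $k>k_j$ allows all entries to be positive. It is positive because $k<k_{j+1}$ forces some entry below $1$.

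\section{A Lower Bound on the Excess Delay}
\label{sec:lower}
The result of this section does not use the constraints on $\PDC_\ell$ and $\PTC_\ell$, and it needs only third moments.

\begin{theorem}\label{thm:lower}
For each $\alpha$ let $\Pi_\alpha$ satisfy $\FAR\le\alpha$ and $\ATC_\ell\le k$ for all $\ell$, and put $e_\kappa=\CADD_\kappa(\Pi_\alpha)-A/I_\kappa$. If $k<N$, then $\liminf_{\alpha\to0}\max_\kappa e_\kappa/\sqrt A>0$. If $k_j<k<k_{j+1}$ with $j\ge1$, then $\liminf_{\alpha\to0}\max_\kappa e_\kappa/\sqrt{\lambda_j}\ge\Lambda(k)$.
\end{theorem}

For both statements it suffices to consider sequences $\alpha\to0$ along which $\max_\kappa e_\kappa\le o(\sqrt A)$. We assume this for the rest of the section.

\subsection{Reduction to Locating a Level Crossing}
Let $\bar n=\lceil A^2\rceil$. As in \cite{lai98}, there is a $\gamma$ with $\Prob_\infty(\tau\ge\gamma)>0$ and
\begin{equation}\label{eq:lai}
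\Prob_\infty(\tau<\gamma+\bar n\mid\tau\ge\gamma)\le\bar n\alpha .
\end{equation}
Otherwise we would have $\Expect_\infty[\tau]<\bar n\sum_{i\ge0}(1-\bar n\alpha)^i=1/\alpha$. Fix this $\gamma$, put $\Prob^\kappa=\Prob_\gamma^\kappa(\,\cdot\mid\tau\ge\gamma)$, and renumber the slots so that the change occurs in slot $1$. Define
\begin{equation}\label{eq:walks}
U_{n,\ell}=\sum_{i=1}^n\xi_{i,\ell},\qquad\tU_{n,\ell}=U_{n,\ell}-nI_\ell,\qquad S_n=\sum_{\ell\in\kappa}U_{n,\ell},\qquad\tS_n=S_n-nI_\kappa .
\end{equation}
These sums include the skipped observations. They are random walks independent of the past $\cF_0$. Since $e^{-S_n}$ is a martingale,
\begin{equation}\label{eq:drop}
\Prob^\kappa\big(\inf_nS_n\le-x\big)\le e^{-x}.
\end{equation}
The law of the past does not depend on $\kappa$, and the messages of sensor $\ell$ are functions of the past and of its own observations. So \emph{the messages of sensor $\ell$ have the same law under every $\Prob^\kappa$ with $\ell\in\kappa$}.

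\begin{lemma}\label{lem:track}
For every $\kappa$,
\[
\Expect^\kappa(A-S_\tau)^+=O(\log A),\qquad
\Expect^\kappa(S_\tau-A)^+\le I_\kappa e_\kappa+O(\log A),\qquad
\tau=A/I_\kappa+O_P(\sqrt A).
\]
\end{lemma}
\begin{IEEEproof}
A change of measure and \eqref{eq:lai} give $\Prob^\kappa(\tau\le\bar n,\ S_\tau\le A-x)\le\bar ne^{-x}$. So the event $\{\tau\le\bar n\}$ contributes at most $1+\log\bar n$ to the first expectation. By \eqref{eq:drop} and $\Expect^\kappa[\tau]=O(A)$, its complement contributes at most $A\,\Prob^\kappa(\tau>\bar n)+1=O(1)$. The second bound follows from the first and Wald's identity $\Expect^\kappa[S_\tau]=I_\kappa\Expect^\kappa[\tau]\le A+I_\kappa(e_\kappa+1)$. For the third, use $I_\kappa\tau=S_\tau-\tS_\tau$ and $\Expect^\kappa[\tS_\tau^2]=v_\kappa\Expect^\kappa[\tau]=O(A)$.
\end{IEEEproof}

So $S_\tau$ must be close to $A$. The next lemma shows that this is unlikely if an affected sensor has been silent for long.

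\begin{lemma}\label{lem:silent}
Let $\ell\in\kappa$, let $s\ge0$ and $w\ge1$ be integers, and let $x\ge1$. For any event $E$ determined by the observations of the other sensors,
\[
\Prob^\kappa\big(E,\ \tau\ge s+w,\ \ell\text{ is silent in }(s,\tau],\ |S_\tau-A|\le x\big)\le\frac{Cx}{\sqrt w}\,\Prob^\kappa(E).
\]
\end{lemma}
\begin{IEEEproof}
Let $\tau^\circ$ be the time at which the fusion center would stop if the messages of $\ell$ after slot $s$ were erased. On the event in question, $\tau=\tau^\circ$. Condition on $\cF_0$, on all observations of the other sensors, and on those of $\ell$ up to slot $s$. This fixes $E$ and $\tau^\circ$. If $s+w\le\tau^\circ<\infty$, then $S_{\tau^\circ}$ is a constant plus a sum of at least $w$ independent copies of $\xi_{1,\ell}$. By the Berry--Esseen theorem it lies in $[A-x,A+x]$ with probability at most $Cx/\sqrt w$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
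\emph{Step 1: every rate costs a message.}
Choose $\varepsilon\in(0,1)$ so small that, for each $\ell$, the intervals
\[
\mathcal J_r=\big((1-\varepsilon)A/r,\ (1+\varepsilon)A/r\big],\qquad r\in R_\ell\cup\{I_\ell\},
\]
are disjoint. Let $\nu_{\ell,r}$ be the number of messages of sensor $\ell$ in $\mathcal J_r$.

Let $\ell\in\kappa$. Apply Lemma~\ref{lem:silent} with $E$ the sure event, $s=\lceil(1-\varepsilon)A/I_\kappa\rceil$, $w=\lfloor\varepsilon A/(2I_\kappa)\rfloor$, and $x$ an arbitrarily small multiple of $\sqrt A$. Together with Lemma~\ref{lem:track}, this shows that with probability tending to one, $\tau\in\mathcal J_{I_\kappa}$ and $\ell$ transmits in $(s,\tau]$. In particular $\Prob(\nu_{\ell,r}\ge1)\to1$ for every $r\in R_\ell$.

Now take $\kappa=\{\ell\}$. The intervals $\mathcal J_r$, $r\in R_\ell$, all precede $\mathcal J_{I_\ell}$. With probability tending to one, the sensor therefore sends at least $1+\sum_{r\in R_\ell}\nu_{\ell,r}$ messages up to the alarm. Hence, for every fixed $K$,
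\begin{equation}\label{eq:budget}
1+\sum_{r\in R_\ell}\Expect\min\{\nu_{\ell,r},K\}\le k+o(1).
\end{equation}
Taking $K=1$ gives $k\ge N$, which proves the first statement.

For the second statement we pass to a sequence that attains the lower limit. We may assume that $\max_\kappa e_\kappa\le C\sqrt{\lambda_j}$. By Lemma~\ref{lem:track},
\begin{equation}\label{eq:assume}
\Expect^\kappa|S_\tau-A|=O(\sqrt{\lambda_j})\qquad\text{for every }\kappa.
\end{equation}

\emph{Step 2: every rate costs $j$ early messages.}
Fix $\theta\in(0,1)$, a sensor $\ell$ and a rate $r\in R_\ell$, and write $\rho=\rho_{\ell,r}$. Put
\[
t_0=\lceil(1-\varepsilon)A/r\rceil,\qquad t_i=\lfloor(A-\theta\rho\lambda_i)/r\rfloor\quad(1\le i\le j).
\]
We claim that for each $1\le i\le j$ the sensor transmits in $(t_{i-1},t_i]$ with probability tending to one.

Suppose instead that it is silent there with probability at least $2\eta>0$ along a subsequence. Work under $\Prob^\kappa$, where $\kappa$ attains the maximum in \eqref{eq:rho}. Let $t=t_i$ and $w=\lfloor(t_i-t_{i-1})/2\rfloor$. Then $w$ is of order $\lambda_{i-1}$, so $w/\sqrt A\to\infty$. For a large constant $K$, the event
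\[
Q=\big\{\ell\text{ is silent in }(t_{i-1},t],\ \ |\tU_{t,\ell}|\le K\sqrt A\big\}
\]
has probability at least $\eta$. It is independent of the event
\[
E=\big\{(K+2)\sqrt A\le\tS_t-\tU_{t,\ell}-\theta\rho\lambda_i\le(K+3)\sqrt A\big\},
\]
on which the other affected sensors run ahead of their mean. The variance of $\tS_t-\tU_{t,\ell}$ is $(2+o(1))\rho^2A$. The Berry--Esseen theorem gives
\begin{equation}\label{eq:PE}
\Prob^\kappa(E)=\big(\log^{(i-1)}A\big)^{-\theta^2/4+o(1)}.
\end{equation}
Its error term $O(A^{-1/2})$ is negligible, because the right side is at least $A^{-1/4}$ for large $A$.

On $Q\cap E$ we have $A+\sqrt A\le S_t\le A+(2K+3)\sqrt A$. Let $x=\eta'\sqrt w$, where the constant $\eta'>0$ is so small that $x\le\sqrt A/2$ and the factor in Lemma~\ref{lem:silent} is at most $\eta/2$. We split $Q\cap E\cap\{|S_\tau-A|\le x\}$ into three parts.
\begin{itemize}
\item If $\tau>t$, the walk $S$ falls by at least $\sqrt A/2$ after slot $t$. By \eqref{eq:drop} this has probability at most $e^{-\sqrt A/2}$.
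\item If $\tau<t_{i-1}+w$, then $S_t-S_{t-m}\le(2K+4)\sqrt A$ for some $m\ge w$. With $\chi=\Expect^\kappa[e^{-S_1/2}]<1$, this has probability at most $e^{(K+2)\sqrt A}\sum_{m\ge w}\chi^m$, which is below $e^{-\sqrt A/2}$ for large $A$.
\item If $t_{i-1}+w\le\tau\le t$, Lemma~\ref{lem:silent} bounds the probability by $(\eta/2)\Prob^\kappa(E)$.
\end{itemize}
Since $\Prob^\kappa(Q\cap E)\ge\eta\Prob^\kappa(E)$, we get $\Prob^\kappa(|S_\tau-A|>x)\ge(\eta/3)\Prob^\kappa(E)$ for large $A$. By \eqref{eq:PE},
\[
\Expect^\kappa|S_\tau-A|\ge A^{1/4}\big(\log^{(i-1)}A\big)^{(1-\theta^2)/4+o(1)}.
\]
As $i-1<j$, this contradicts \eqref{eq:assume}, and the claim follows.

Let $Q_{\ell,r}$ be the event that $\ell$ is silent in $(t_j,(1+\varepsilon)A/r]$. Pass to a subsequence along which $\Prob(Q_{\ell,r})\to1-p_{\ell,r}$ for all $\ell$ and $r$. The claim and \eqref{eq:budget} with $K=j+1$ show that the array $p$ is feasible in \eqref{eq:Lambda}.

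\emph{Step 3: the cost of the final silence.}
Fix any $\kappa$ with $|\kappa|\ge2$ and work under $\Prob^\kappa$. Let $r=I_\kappa$, $n^*=\lfloor A/r\rfloor$ and $u=\sqrt{\lambda_j}$. For $\ell\in\kappa$, let $s_\ell$ be the slot $t_j$ belonging to $(\ell,r)$, and write
\[
\tU_{n^*,\ell}-\tU_{s_\ell,\ell}=u\,\bar c_\ell Z_\ell,\qquad\bar c_\ell=\sqrt{v_\ell(n^*-s_\ell)}/u\ \to\ \sqrt\theta\,c_{\ell,r}.
\]
Then $Z_\ell$ has mean zero and variance one, and its distribution function converges uniformly to $\Phi$. Let $\cG$ be generated by $\cF_0$, all observations of the sensors outside $\kappa$, and the observations of each $\ell\in\kappa$ up to slot $s_\ell$. Each $Z_\ell$ is independent of $\cG$, and the sensors in $\kappa$ are independent given $\cG$.

Fix $\eta\in(0,1/2)$. Let $V_\ell=\{\Prob(Q_{\ell,r}\mid\cG)>2\eta\}$ and $Q_\ell=Q_{\ell,r}\cap V_\ell$. On $V_\ell$ define the conditional quantile
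\[
a_\ell=\min\{a:\ \Prob(Q_\ell,\ Z_\ell\le a\mid\cG)\ge\eta\},
\]
and put $a_\ell=0$ elsewhere. Then $\Prob(Q_\ell,\ Z_\ell<a_\ell\mid\cG)\le\eta$. On $V_\ell$, both $\{Z_\ell\le a_\ell\}$ and $\{Z_\ell\ge a_\ell\}$ have conditional probability at least $\eta$. So $|a_\ell|\le\eta^{-1/2}$ by Chebyshev's inequality.

For $J\subseteq\kappa$, let $\tau_J$ be the time at which the fusion center would stop if the messages of each $\ell\in J$ after slot $s_\ell$ were erased. Define
\[
\Gamma_J=\frac1u\Big[A-\sum_{\ell\in\kappa\setminus J}U_{\tau_J,\ell}-\sum_{\ell\in J}\big(\tau_JI_\ell+\tU_{s_\ell,\ell}\big)\Big],
\]
with $\Gamma_J=0$ if $\tau_J=\infty$. This variable is determined by $\cG$ and the observations of the sensors in $\kappa\setminus J$.

Let $J^*$ be the random set of those $\ell$ for which $Q_\ell$ occurs. If $\tau\le(1+\varepsilon)A/r$, then $\tau=\tau_{J^*}$. Since $\tau-n^*=O_P(\sqrt A)$, Kolmogorov's inequality gives $\tU_{\tau,\ell}-\tU_{n^*,\ell}=O_P(A^{1/4})=o_P(u)$. Consequently
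\begin{equation}\label{eq:D}
\frac{S_\tau-A}{u}=D+o_P(1),\qquad D=\sum_{\ell\in J^*}\bar c_\ell Z_\ell-\Gamma_{J^*}.
\end{equation}
The first bound of Lemma~\ref{lem:track} now gives $\Prob(D<-\eta)\to0$.

This forces the fusion center to treat each silent sensor as if $Z_\ell$ were as low as $a_\ell$. To see this, let $E_J$ be the event on which $V_\ell$ occurs for all $\ell\in J$, $Q_\ell$ fails for all $\ell\in\kappa\setminus J$, and $\Gamma_J>\sum_{\ell\in J}\bar c_\ell a_\ell+\eta$. It is determined by $\cG$ and the sensors in $\kappa\setminus J$. Given these, on $E_J$, the events $Q_\ell\cap\{Z_\ell\le a_\ell\}$, $\ell\in J$, all occur with probability at least $\eta^L$. When they do, $J^*=J$ and $D<-\eta$. Hence $\Prob(E_J)\le\eta^{-L}\Prob(D<-\eta)\to0$ for every $J$. By \eqref{eq:D}, with probability tending to one,
\[
\frac{S_\tau-A}{u}\ge\sum_{\ell\in\kappa}\bar c_\ell(Z_\ell-a_\ell)\indic_{Q_\ell}-2\eta .
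\]
The right side is bounded in $L^2$, so
\begin{equation}\label{eq:sum}
\frac{\Expect(S_\tau-A)^+}{u}\ge\sum_{\ell\in\kappa}\bar c_\ell\,\Expect[Z_\ell-a_\ell;\,Q_\ell]-2\eta-o(1).
\end{equation}

It remains to bound each term. The event $Q_\ell\cap\{Z_\ell<a_\ell\}$ has probability at most $\eta$. By the Cauchy--Schwarz inequality and $|a_\ell|\le\eta^{-1/2}$, it contributes at least $-2\sqrt\eta$. The rest of $Q_\ell$ has probability at least $1-p_{\ell,r}-3\eta-o(1)$. So for every $d>0$,
\begin{align*}
\Expect[Z_\ell-a_\ell;\,Q_\ell]
&\ge d(1-p_{\ell,r}-3\eta)-\Expect[a_\ell+d-Z_\ell;\ a_\ell\le Z_\ell\le a_\ell+d]-2\sqrt\eta-o(1)\\
&\ge d(1-p_{\ell,r}-3\eta)-H(d)-2\sqrt\eta-o(1).
\end{align*}
The last step uses the independence of $a_\ell$ and $Z_\ell$, and the uniform convergence to $\Phi$.

Insert this in \eqref{eq:sum}, let $\alpha\to0$ and then $\eta\to0$, and optimize $d$ separately for each sensor. Lemmas~\ref{lem:psi} and~\ref{lem:track} give $\liminf e_\kappa/u\ge\sqrt\theta\,F_\kappa(p)$. The same feasible array $p$ serves every $\kappa$, so the lower limit in the theorem is at least $\sqrt\theta\,\Lambda(k)$. Letting $\theta\uparrow1$ completes the proof. \hfill$\blacksquare$

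\section{The DE-Silent-Sum Algorithm}
As in the DE-Censor-Sum algorithm of \cite{bv14}, each sensor runs DE-CuSum and the fusion center adds one number per sensor. The difference lies in what an empty slot means. After its first report, a sensor stays silent as long as its statistic keeps rising at about the post-change rate. The fusion center can then use a rising lower bound where \cite{bv14} uses zero.

For each rate, the sensor makes $j$ reports that approach the predicted crossing time, followed by one optional report. We call this group of slots a \emph{window}. In the description below we drop the index $\ell$ from $W$, $I$, $v$, $\rho$, $a$ and $a'$.

\begin{algorithm}[DE-Silent-Sum]\label{alg}
Fix $j\ge1$, $\theta\in(1,2)$ and numbers $p_{\ell,r}\in(0,1)$. Let $[a_r,a_r']$ be a bounded interval attaining $\psi(p_{\ell,r})$. Put
\[
b=A+L\log A,\qquad y=A^{4/5},\qquad\omega=\log^{(j+1)}A,\qquad g_i(x)=\omega\sqrt{\lambda_i}\,(1+x/\lambda_i).
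\]
Each sensor runs DE-CuSum with $\PDC_\ell\le\beta_\ell$. A message in slot $n$ contains $W_n$ and one bit saying whether a window opens in that slot.
\begin{enumerate}
\item \emph{Episodes.} An episode begins in any slot $n_0$ in which $W_{n_0}\ge y$ and no episode is running. It is terminated in the first later slot with $W_n<y/2$, which cancels its remaining schedule. The sensor is \emph{engaged} from the first scheduled slot of the episode until termination. An engaged sensor announces termination with a message.

\item \emph{Windows.} Within an episode, the rates $r\in R_\ell$ are handled in decreasing order. Window $r$ opens in the first slot $n=t_1$, after the scheduled slots of the preceding window, in which
\begin{equation}\label{eq:open}
W_n+(r-I)(n-n_0+y/I)\ge b-\theta\rho_r\lambda_1 .
\end{equation}
Its \emph{scheduled slots} are $t_i=t_1+\lfloor\theta\rho_r(\lambda_1-\lambda_i)/r\rfloor$, $1\le i\le j+1$. The sensor transmits in $t_1,\dots,t_j$. With $w=t_{j+1}-t_j$, it transmits in $t_{j+1}$ if
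\[
Z=\frac{W_{t_{j+1}}-W_{t_j}-Iw}{\sqrt{vw}}\notin[a_r,a_r'].
\]

\item \emph{Corrections.} Suppose the sensor is engaged and slot $n$ is not scheduled. Let $t_i$ be the latest scheduled slot, and let $s$ be the later of $t_i$ and the slot of the latest message. The sensor transmits if $|W_n-W_s-I(n-s)|>g_i(n-s)$.

\item \emph{Local alarm.} The sensor transmits whenever $W_n\ge b$.

\item \emph{Fusion.} If a message arrives, $\hW_n=W_n$. Otherwise
\[
\hW_n=\begin{cases}
0&\text{if the sensor is not engaged},\\
W_{t_j}+Iw+a_r\sqrt{vw}&\text{if }n=t_{j+1},\\
\hW_s+I(n-s)-g_i(n-s)&\text{in the situation of rule 3}.
\end{cases}
\]
The alarm is raised at $\tau=\inf\{n\ge1:\sum_\ell\hW_{n,\ell}^+\ge b\}$.
\end{enumerate}
\end{algorithm}

The left side of \eqref{eq:open} is the sensor's estimate of the total statistic if the true rate is $r$. The fusion center can reconstruct the schedule and the engagement of each sensor from its messages.

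For small budgets we use a simpler version, which we call the case $j=0$. Each episode has the single scheduled slot $t_0=n_0$, in which the sensor transmits. Rules 2 and 4 are dropped, and $\omega$ is a constant with $\omega^2\ge16\max_\ell v_\ell$.

We record three consequences of the rules. First, $\hW_n^+\le W_n^+$ always. Second, if the sensor is engaged and its latest scheduled slot is $t_i$, then
\begin{equation}\label{eq:gap}
W_n-\hW_n\le G+2g_i(n-s)\le G+2g_i(n-t_i),\qquad G=\sqrt{vw}\,(Z-a_r)\indic_{\{a_r\le Z\le a_r'\}} .
\end{equation}
Here $s=n$ in a scheduled slot. The term $G=O(\sqrt{\lambda_j})$ is needed only when $j\ge1$ and $i=j+1$.

Third, suppose that $\tau>n$, so that $\hW_n<b$. In a silent slot governed by rule 3 we have $\hW_s\ge y/2-G>0$, and $g_i$ has slope $o(1)$. Hence $n-s=O(A)$. So an engaged sensor satisfies
\begin{equation}\label{eq:crude}
W_n-\hW_n=O(\omega A^{3/4})=o(y)\quad\text{if }j\ge1,\qquad\quad W_n-\hW_n=O(\sqrt A)\quad\text{if }j=0 .
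\end{equation}
In both versions, $\tau>n$ implies that $W_{n,\ell}<2b$ for every $\ell$.

\section{Asymptotic Optimality of the DE-Silent-Sum Algorithm}
\label{sec:upper}
\begin{theorem}\label{thm:upper}
Under the assumptions of Section~\ref{sec:model}, fix $\beta_\ell,\sigma_\ell>0$. For all small $\alpha$, the DE-Silent-Sum algorithm satisfies $\FAR\le\alpha$, $\PDC_\ell\le\beta_\ell$ and $\PTC_\ell\le\sigma_\ell$. If $j\ge1$, then for all $\ell$ and $\kappa$,
\begin{align*}
\ATC_\ell&\le1+\sum_{r\in R_\ell}(j+p_{\ell,r})+o(1),\\
\WADD_\kappa&\le A/I_\kappa+\big(\sqrt\theta\,F_\kappa(p)+o(1)\big)\sqrt{\lambda_j}.
\end{align*}
If $j=0$, then $\ATC_\ell\le1+16v_\ell/\omega^2+o(1)$ and $\WADD_\kappa\le A/I_\kappa+O(\sqrt A)$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the pre-change constraints.}
The duty cycle is that of DE-CuSum. A message in slot $n$ requires $\max\{W_{n-1},W_n\}\ge y/2$, so $\PTC_\ell\le2e^{-y/2}$ by \eqref{eq:cusum}.

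For the false alarm rate we argue as in \cite{mei10}. By \eqref{eq:cusum}, under $\Prob_\infty$ the sum $\sum_\ell W_{n,\ell}^+$ is stochastically dominated by a sum of $L$ independent unit exponential variables. Thus $\Prob_\infty(\tau\le n)\le nq$ with $q=e^{-b}(1+b)^{L-1}$. It follows that $\Expect_\infty[\tau]\ge1/(2q)\ge1/\alpha$ for large $A$.

\emph{Step 2: a typical event.}
Fix $\kappa$, $\gamma$, and any past with $\tau\ge\gamma$. Renumber the slots so that $\gamma=1$, and use the notation \eqref{eq:walks}. In Steps 2--4 all probabilities are conditional on this past, and all bounds are uniform in it.

Let $\Omega$ be the event that the following hold for every $\ell\in\kappa$:
\begin{itemize}
\item $|\tU_{n,\ell}-\tU_{m,\ell}|\le A^{0.01}\sqrt{n-m}$ for all $0\le m<n\le A^2$;
\item after slot $0$, the statistic $W_{n,\ell}$ crosses below zero at most $A^{0.01}$ times.
\end{itemize}
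Then $\Prob(\Omega^c)$ decays faster than every power of $A$. For the first condition, use the moment bounds $\Expect|\tU_{n,\ell}|^{2m}\le C_mn^m$ and a union bound. For the second, note that from any nonnegative value the statistic stays nonnegative forever with probability at least $\Prob(\inf_nU_{n,\ell}\ge0)>0$.

We now consider only slots up to $A^2$. On $\Omega$, a run of observations with negative total log likelihood ratio has length $O(A^{0.02})$ and total at least $-CA^{0.02}$. Runs of skipped observations have bounded length. So after $O(A^{0.03})$ slots every affected sensor samples continuously, and
\begin{equation}\label{eq:head}
W_{n,\ell}=U_{n,\ell}+\Delta_\ell,\qquad\Delta_\ell\ge-CA^{0.03},
\end{equation}
where $\Delta_\ell$ does not depend on $n$. Thus $\Delta_\ell$ is the head start of the sensor.

In particular, on $\Omega$ an affected statistic reaches $2b$, and the alarm is raised, within $O(A)$ slots. This applies from every state, so $\tau/A$ has a geometric tail. Therefore
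\begin{equation}\label{eq:bad}
\Expect[\tau^2]=O(A^2),\qquad\Expect[\tau;\,\Omega^c]=o(1).
\end{equation}

Let $r=I_\kappa$, $n^*=\lfloor b/r\rfloor$ and $T=\min\{n:S_n\ge b+A^{0.2}\}$. The mean overshoot at $T$ is at most $\Expect[S_1^2]/r$ by Lorden's inequality \cite{lorden70}. So $\Expect[T]\le A/r+O(A^{0.2})$. On $\Omega$ we have $T=n^*+O(A^{0.51})$, and hence
\begin{equation}\label{eq:T}
rT=b-\tS_{n^*}+O(A^{0.27}).
\end{equation}
Since $LA^{0.01}\sqrt x\le A^{-0.1}x+CA^{0.12}$, on $\Omega$ we also have, for integers $0\le x\le A$,
\begin{equation}\label{eq:rise}
\sum_{\ell\in\kappa}\big(W_{T+x,\ell}-\Delta_\ell^+\big)\ge b+(r-A^{-0.1})x .
\end{equation}
Finally, on $\Omega$ each affected statistic is at least $y$ from slot $2y/I_\ell$ on. From then on the sensor is in a single episode. An episode that begins after slot $0$ is not terminated, because the statistic falls by at most $O(A^{0.02})$.

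\emph{Step 3: the delay.}
If $j=0$, every affected sensor is engaged from slot $T$ on. Then \eqref{eq:crude} and \eqref{eq:rise} give $\tau\le T+O(\sqrt A)$ on $\Omega$. If $j\ge1$ and $|\kappa|=1$, then \eqref{eq:rise} and rule 4 give $\tau\le T$ on $\Omega$. By \eqref{eq:bad}, both cases are settled.

Let $j\ge1$ and $|\kappa|\ge2$. Put $Y_\ell=\tS_{n^*}-\tU_{n^*,\ell}$ and $M=1+\max_{\ell\in\kappa}|Y_\ell|/\sqrt A$. Every moment of $M$ is bounded. For $1\le i\le j+1$ let
\[
E_i=\big\{Y_\ell>\theta\rho_{\ell,r}\lambda_i-\sqrt A\ \text{ for some }\ell\in\kappa\big\}.
\]
The variance of $Y_\ell$ is at most $(2+o(1))\rho_{\ell,r}^2A$. Since $1<\theta<2$, the Berry--Esseen theorem gives
\begin{equation}\label{eq:Ei}
\Prob(E_i)\le C\big(\log^{(i-1)}A\big)^{-\theta/4}.
\end{equation}
Let $i^*$ be the largest $i$ for which $E_i$ fails, and let $i^*=0$ if there is none.

Work on $\Omega$ and consider a slot $n=T+x<\tau$ with $0\le x\le A^{0.6}$. If $i^*=0$, assume also that $x\ge M\sqrt A/r$. We claim that every $\ell\in\kappa$ satisfies
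\begin{equation}\label{eq:claim}
W_{n,\ell}-\hW_{n,\ell}-\Delta_\ell^+\le G_\ell+C\omega M\sqrt{\lambda_{i^*}}+o(1)\,x .
\end{equation}
Here $G_\ell$ is the variable $G$ of window $r$ in the first episode that begins after slot $0$, and $G_\ell=0$ if that variable is undefined. There are two cases, according to the slot $n_0$ in which the running episode began.

Suppose $n_0\le0$. Then $\Delta_\ell=W_{0,\ell}\ge y/2$. In slot $T$, the left side of \eqref{eq:open} for the largest rate is at least $rT+\tU_{T,\ell}+y/2\ge b$. So the sensor is engaged, and by \eqref{eq:crude} the left side of \eqref{eq:claim} is negative.

Suppose $n_0\ge1$. Then $n_0=O(y)$ and $W_{n_0,\ell}=y+O(A^{0.01})$, and \eqref{eq:head} holds from slot $n_0$ on. Hence $I_\ell n_0=y-\Delta_\ell+O(A^{0.41})$, and in particular $\Delta_\ell=O(y)$. In slot $m$, the left side of \eqref{eq:open} for a rate $r'$ therefore equals
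\[
r'(m+\Delta_\ell/I_\ell)+\tU_{m,\ell}+O(A^{0.41}).
\]
So window $r'$ opens in slot $b/r'+O(y)$. Distinct windows are order $A$ slots apart and have length $O(\lambda_1)$. They do not interfere, and no window with a rate below $r$ has opened by slot $n$. For window $r$ we have $\tU_{t_1,\ell}=\tU_{n^*,\ell}+O(A^{0.41})$. Combining this with \eqref{eq:T} gives
\begin{equation}\label{eq:align}
r(T-t_i)=\theta\rho_{\ell,r}\lambda_i-Y_\ell+r\Delta_\ell/I_\ell+O(A^{0.41}),\qquad1\le i\le j+1 .
\end{equation}
If $i^*\ge1$, this shows that $t_{i^*}\le T$. If $i^*=0$, it shows that $t_1\le T+M\sqrt A/r\le n$. In either case the latest scheduled slot is a slot $t_i$ of window $r$ with $i\ge i^*$. By \eqref{eq:align}, $n-t_i\le C(M\lambda_i+\Delta_\ell^+)+x$. Since $g_i$ has slope $o(1)$,
\[
2g_i(n-t_i)\le C\omega M\sqrt{\lambda_i}+o(1)(\Delta_\ell^++x).
\]
Now \eqref{eq:gap} gives \eqref{eq:claim}.

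Comparing \eqref{eq:claim} with \eqref{eq:rise}, we find that on $\Omega$
\begin{equation}\label{eq:tau}
\tau\le T+\frac{1+o(1)}{r}\sum_{\ell\in\kappa}G_\ell+C\omega M\sqrt{\lambda_{i^*}}.
\end{equation}
The value of $x$ used here is admissible: it is $O(\omega A^{0.51})$, and when $i^*=0$ it exceeds $M\sqrt A/r$.

We take expectations in \eqref{eq:tau}. The slot $t_j$ is a stopping time, and $w\sim\theta\rho_{\ell,r}\lambda_j/r$ is deterministic. During an episode, $W$ has the same increments as $U$. The strong Markov property and the central limit theorem give
\[
\Expect[G_\ell]\le\big(\sqrt\theta\,c_{\ell,r}\,\psi(p_{\ell,r})+o(1)\big)\sqrt{\lambda_j}.
\]
If $i^*=i\le j$, then $E_{i+1}$ occurs. By H\"older's inequality and \eqref{eq:Ei},
\[
\Expect\big[M\sqrt{\lambda_{i^*}}\big]\le C\sqrt{\lambda_{j+1}}+C\sum_{i=0}^{j}\sqrt{\lambda_i}\;\Prob(E_{i+1})^{1/\theta}\le C\sqrt{\lambda_{j+1}}+CA^{1/4}.
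\]
Since $\omega\sqrt{\lambda_{j+1}}=o(\sqrt{\lambda_j})$, these bounds and \eqref{eq:bad} prove the statement on $\WADD_\kappa$.

\emph{Step 4: the number of messages after a typical past.}
Call the past \emph{typical} if $W_{0,\ell}<y/2$ for every sensor. In that case no episode is running. By \eqref{eq:cusum}, an unaffected sensor then begins an episode within $A^2$ slots with probability at most $A^2e^{-y/2}$. Any sensor sends at most $\tau$ messages up to the alarm. So by \eqref{eq:bad}, an unaffected sensor sends $o(1)$ messages on average, and $\Omega^c$ contributes $o(1)$ for an affected one.

On $\Omega$, an affected sensor has one episode before the alarm, and it is not terminated. Kolmogorov's inequality on dyadic blocks gives
\[
\Prob\big(|\tU_{x,\ell}|>g_i(x)\text{ for some }x\ge1\big)\le\sum_{m\ge0}\frac{v_\ell\,2^m\lambda_i}{\omega^2\lambda_i\,4^{m-1}}=\frac{8v_\ell}{\omega^2}\le\frac12 .
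\]
By the strong Markov property, the mean number of corrections that follow any one scheduled slot of this episode is at most $16v_\ell/\omega^2$. For $j=0$ there is just one other message.

For $j\ge1$ the corrections contribute $o(1)$, because $\omega\to\infty$. Window $r$ contributes at most $j+p_{\ell,r}+o(1)$ by the central limit theorem. Rule 4 contributes at most one message, because that message raises the alarm. This gives the stated bounds after a typical past.

\emph{Step 5: atypical pasts are rare.}
After any past, the mean number of messages is $O(A)$ by \eqref{eq:bad}. Returning to the original numbering of the slots, it remains to show that
\begin{equation}\label{eq:rare}
\sup_n\ \Prob_\infty\big(\max_\ell W_{n,\ell}\ge y/2\ \big|\ \tau>n\big)=o(1/A).
\end{equation}
Let $\bar n=\lceil A^2\rceil$ and $\pi(n)=\Prob_\infty(\tau>n)$, so that $\pi(n)=1$ for $n\le0$. If $s\ge1$ and $\tau>s$, then $W_{s,\ell}<2b$. For $m>s$, the statistic $W_{m,\ell}$ is then at most the larger of two quantities: $2b+\sum_{i=s+1}^m\xi_{i,\ell}$, and a CuSum statistic started from zero in slot $s$. For $m\ge s+\bar n$, the first is nonnegative with probability at most $e^b(\Expect_\infty[e^{\xi_{1,\ell}/2}])^{\bar n}\le e^{-y/2}$. The second obeys \eqref{eq:cusum}. For $s=0$ only the second is needed.

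Taking $s=(n-\bar n)^+$, we obtain for every integer $n$
\begin{equation}\label{eq:forget}
\Prob_\infty\big(\tau>n-\bar n,\ \ W_{m,\ell}\ge y/2\text{ for some }\ell\text{ and some }n^+\le m\le n+\bar n\big)\le\delta\,\pi(n-\bar n),
\end{equation}
where $\delta=O(A^2e^{-y/2})$. An alarm requires some statistic to be at least $b/L\ge y/2$. So $\pi(n)-\pi(n+\bar n)\le\delta\,\pi(n-\bar n)$. Once $\delta\le1/4$, induction in steps of $\bar n$, starting from $n\le0$, gives $\pi(n)\ge\pi(n-\bar n)/2$ for all $n$. By \eqref{eq:forget}, the left side of \eqref{eq:rare} is at most $2\delta$.
\end{IEEEproof}

We can now deduce Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} gives the lower bounds for $\cE_C$, and $\cE_C\le\cE_W$. If $1<k<N$, use the case $j=0$ with $\omega$ so large that $1+16v_\ell/\omega^2<k$ for all $\ell$.

If $k_j<k<k_{j+1}$ with $j\ge1$, take a minimizer $p$ in \eqref{eq:Lambda}. Its entries are positive, since $\Lambda(k)<\infty$. Run the algorithm with the array $(1-\varepsilon)p$, where $0<\varepsilon<1$. Its entries lie in $(0,1)$, and it satisfies the constraints in \eqref{eq:Lambda} strictly. By Theorem~\ref{thm:upper} the policy is feasible for small $\alpha$, and
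\[
\limsup_{\alpha\to0}\ \cE_W/\sqrt{\lambda_j}\le\sqrt\theta\,\max_\kappa F_\kappa\big((1-\varepsilon)p\big).
\]
Letting $\varepsilon\downarrow0$ and $\theta\downarrow1$ completes the proof, because $\psi$ is continuous on $(0,1]$.

\section{Examples}
Consider shifts in the mean of Gaussian observations, for which $v_\ell=2I_\ell$. Suppose first that all sensors have the same divergence $I$. Then $N=L$, and by symmetry and convexity all sensors can use the same probabilities. For $k_j<k<k_{j+1}$ with $j\ge1$,
\[
\Lambda(k)=\frac1I\,\min\Big\{\max_{2\le m\le L}\Big(\frac{4(m-1)}{m^3}\Big)^{1/4}\psi(p_m):\ \ 0\le p_m\le1,\ \ \sum_{m=2}^Lp_m\le k-k_j\Big\}.
\]
For two such sensors and any noninteger $k>2$, this gives
\[
\cE_W\sim\cE_C\sim\frac{\psi(k-\lfloor k\rfloor)}{I}\,\Big(\tfrac12\,A\log^{(\lfloor k\rfloor-1)}A\Big)^{1/4}.
\]
The integer part of the budget sets the order, and the fractional part sets the constant.

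Next take $L=10$ identical sensors, as in one of the experiments in \cite{bv14}. A budget of $k=11$ gives an excess delay of order $(A\log A)^{1/4}$. Now perturb the post-change means, by an arbitrarily small fixed amount, so that all subset sums of the divergences are distinct. Then $N=512$, and the optimal excess delay is of order $\sqrt A$ for every $1<k<512$.

These statements concern the limit $\alpha\to0$ for a fixed model. Iterated logarithms grow very slowly, and we make no claim about the accuracy of the formulas at moderate false alarm rates.

\section{Conclusions}
We studied how far the communication in data-efficient outlying sequence detection can be reduced after the change, for a fixed network of independent sensors with known distributions, finite moments and no feedback. Any expected budget above one message per sensor preserves first-order optimality for every affected subset. The optimal excess delay is a staircase in the budget, and the number of distinct subset sums of the K-L divergences locates its jumps. We found the order of the excess on the first step, and its exact asymptotics in the interior of every later step. Fixed positive constraints on pre-change sampling and transmission do not affect these answers. The constant on the first step, the behavior at the jump points, and the effect of quantizing the messages are not determined here.

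\begin{thebibliography}{99}
\bibitem{lorden71} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
\bibitem{pollak85} M.~Pollak, ``Optimal detection of a change in distribution,'' \emph{Ann. Statist.}, vol.~13, 1985.
\bibitem{veer01} V.~V. Veeravalli, ``Decentralized quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{mei10} Y.~Mei, ``Efficient scalable schemes for monitoring a large number of data streams,'' \emph{Biometrika}, vol.~97, 2010.
\bibitem{fs16} G.~Fellouris and G.~Sokolov, ``Second-order asymptotic optimality in multisensor sequential change detection,'' arXiv:1410.3815.
\bibitem{bv14} T.~Banerjee and V.~V. Veeravalli, ``Data-efficient quickest outlying sequence detection in sensor networks,'' arXiv:1411.0183.
\bibitem{hzp09} O.~Hadjiliadis, H.~Zhang, and H.~V. Poor, ``One shot schemes for decentralized quickest change detection,'' arXiv:0808.0291.
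\bibitem{mei05} Y.~Mei, ``Information bounds and quickest change detection in decentralized decision systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{fm12} G.~Fellouris and G.~V. Moustakides, ``Bandwidth and energy efficient decentralized sequential change detection,'' arXiv:1210.2029.
\bibitem{ft13} G.~Fellouris and A.~Tartakovsky, ``Unstructured sequential testing in sensor networks,'' arXiv:1311.2336.
\bibitem{bv13} T.~Banerjee and V.~V. Veeravalli, ``Data-efficient quickest change detection in minimax settings,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{lai98} T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{rago96} C.~Rago, P.~Willett, and Y.~Bar-Shalom, ``Censoring sensors: A low-communication-rate scheme for distributed detection,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~32, 1996.
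\bibitem{cg05} G.~Cormode and M.~Garofalakis, ``Sketching streams through the net: Distributed approximate query tracking,'' in \emph{Proc. VLDB}, 2005.
\bibitem{bt12} M.~V. Burnashev and A.~Tchamkerten, ``Estimating a random walk first-passage time from noisy or delayed observations,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{lorden83} G.~Lorden, ``Asymptotic efficiency of three-stage hypothesis tests,'' \emph{Ann. Statist.}, vol.~11, 1983.
\bibitem{bartroff07} J.~Bartroff, ``Asymptotically optimal multistage tests of simple hypotheses,'' \emph{Ann. Statist.}, vol.~35, 2007.
\bibitem{lorden70} G.~Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
\end{thebibliography}
\end{document}
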